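\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathcal R}
\newcommand{\Hs}{\mathcal H}
\newcommand{\avg}{\mathrm{AvgRank}}
\newcommand{\Red}{\textsc{Min-Avg}$_{\mathrm{red}}$ \textsc{HR}}
\newcommand{\RedSub}{\textsc{Min-Avg}$_{\mathrm{red}}^{\mathrm{sub}}$ \textsc{HR}}
\newcommand{\pbox}[1]{\mbox{}\begin{center}\fbox{\begin{minipage}{0.93\textwidth}#1\end{minipage}}\end{center}}

\title{Tight Conditional Bounds for Capacity Reduction\\ in Many-to-one Stable Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the many-to-one stable matching problem, $n$ residents are assigned to $m$ hospitals of limited capacity. Bobbio, Carvalho, Lodi and Torrico asked which $B$ seats should be withdrawn so as to minimize the residents' average rank, and stated that this is hard to approximate within roughly $\sqrt n$.

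We determine how far this bound can be moved, for strict and complete preferences and with rank $m+1$ charged to an unassigned resident. The answer depends on the \emph{shortage} $s$, the number of residents for whom no seat remains. An arbitrary cut of $B$ seats is a $\rho$-approximation, where $\rho=(nm+s)/(n+sm)$.

First, we solve the problem exactly in time $O(n^{s+1}m)$. The earlier hardness claim was made for $s=0$, so it fails unless P=NP. Second, for every fixed $s\ge1$, no algorithm running in time $n^{s+1-\varepsilon}m^{O(1)}$ achieves even the factor $(1-\varepsilon)\rho$, assuming the Strong Exponential Time Hypothesis. Third, for unbounded $s$ this factor is NP-hard to achieve. In $n\times n$ one-to-one markets with $B=\Theta(n^\beta)$ and $0<\beta<1$, it stays NP-hard if the algorithm only has to remove $B^\varepsilon$ seats. Finally, if two groups of hospitals have separate budgets, the trivial factor $m$ is asymptotically optimal even without a shortage, unless P=NP.
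\end{abstract}

\section{Introduction}\label{sec:intro}

Centralized admission systems for schools, universities and residency programs commonly compute a stable matching between applicants and institutions. In the underlying model, the hospitals/residents problem (HR), each side ranks the other and each hospital has a number of seats. Those numbers are a policy decision. When funding or enrolment falls, a planner has to decide which seats to give up. Removing one seat can start a long chain of rejections, so two cuts of the same size can have very different effects.

Bobbio, Carvalho, Lodi and Torrico~\cite{BCLT} formalized this as the \emph{capacity reduction problem}: remove $B$ seats so that the resulting stable matching has the least average rank for the residents. They state that the problem is NP-complete and, unless P=NP, not approximable within $(n/2)^{(1-\varepsilon)/2}$, where $n$ is the number of residents. They give no matching upper bound. A planner can always remove $B$ seats without looking at the preferences, which raises the following question:
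\begin{quote}\it
When can an algorithm guarantee more than an arbitrary cut does, and how much time does it need?
\end{quote}

We show that the deciding parameter is the \emph{shortage} $s$, the amount by which the remaining capacity falls below $n$. With about $n^{s+1}$ steps per hospital one can find the best cut. With polynomially fewer steps, under a standard hypothesis, the worst-case guarantee of an arbitrary cut cannot be improved by any constant factor.

\subsection{Related Work}

Gale and Shapley~\cite{GS} showed that the deferred acceptance (DA) algorithm always finds a stable matching. The effect of entry and exit on its outcome was analyzed by Gale and Sotomayor~\cite{GSo}, and the effect of capacity reductions by Romm~\cite{Romm}. Most of the work that treats capacities as decision variables concerns expansion; see~\cite{BCLRT,AKI} for exact and heuristic methods.

The closest work to ours is~\cite{BCLT}, which defines both of the problems studied here. Chen and Cs\'aji~\cite{CC} modify capacities to obtain a stable matching that is perfect or efficient. One of their algorithms guesses the hospitals of the initially unmatched residents, deletes the pairs that conflict with the guess, and runs DA. Our exact algorithm follows the same pattern, except that it guesses who ends up unmatched. Gokhale et al.~\cite{GNSV} remove seats in order to match a given pair or to stabilize a given matching. Matching a pair turns out to be polynomial with a global budget and NP-hard with individual budgets. Neither paper determines the complexity of minimizing the average rank by a reduction.

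We work throughout with envy-free matchings, whose structure is described by Wu and Roth~\cite{WR}. It is well known that such a matching becomes stable when capacities are set equal to occupancies; see, for example,~\cite{BLNR}. Our gap construction combines two familiar ideas. One is a resident who sets off a cycle of rejections and gains nothing from it, which Kesten~\cite{Kesten} calls an interrupter. The other is the padding of preference lists, as in Manlove et al.~\cite{MIIMM}. K\"unnemann et al.~\cite{KMPS} used the Strong Exponential Time Hypothesis (SETH) for a different question about stable matchings, with fixed capacities and succinct preferences.

\subsection{Contributions and Organization}

Preferences are strict and complete in all our results, and an unassigned resident has rank $m+1$, where $m$ is the number of hospitals. Section~\ref{sec:prelim} defines the problem and shows that an arbitrary cut achieves the factor $\rho=(nm+s)/(n+sm)$.

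Section~\ref{sec:fixed} treats a fixed shortage. Theorem~\ref{thm:fixed} gives an exact algorithm with running time $O(n^{s+1}m)$. It also shows that, under SETH, the exponent $s+1$ cannot be lowered for any $s\ge1$, even if we allow any polynomial dependence on $m$ and ask only for the factor $(1-\varepsilon)\rho$. The hardness theorem of~\cite{BCLT} for capacity reduction is stated for $s=0$, where our algorithm takes linear time. Hence that theorem cannot hold as stated unless P=NP (Remark~\ref{rem:source}). The extension to $s>0$ is also proposed in~\cite{BCLT}, and it is there that the problem becomes hard.

Section~\ref{sec:unbounded} lets the shortage grow. Theorem~\ref{thm:np} shows that the factor $(1-\varepsilon)\rho$ is NP-hard to achieve, in markets that have exactly one seat per resident before the cut. The threshold is $1/\alpha$ when a fixed fraction $\alpha$ of the hospitals of a one-to-one market must close. It is $n/B$ when $B=\Theta(n^\beta)$ of them must close, and it is $m$ with general capacities. In the last two cases the hardness persists if the algorithm may stop after removing $B^\varepsilon$ seats. In terms of $n$ alone, the factor $\delta n$ is achievable in polynomial time for every $\delta>0$, whereas $n^{1-\varepsilon}$ is NP-hard and $o(n)$ is impossible under SETH (Corollary~\ref{cor:n}).

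Section~\ref{sec:ext} turns to budgets on the parts of a partition of the hospitals, for which~\cite[Theorem~5.4]{BCLT} gives hardness $n^{1-\varepsilon}$ using many small parts. With two parts and no shortage we obtain the optimal bound $(1-\varepsilon)m$, on instances with $m=(1+o(1))n$. Section~\ref{sec:concl} concludes, and Table~\ref{tab:results} collects the bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}\hline
\textsc{Setting} & \textsc{Achievable} & \textsc{Not achievable}\\ \hline
$s=0$ & optimum in time $O(nm)$ & \\
fixed $s\ge1$ & optimum in time $O(n^{s+1}m)$ & $(1-\varepsilon)\rho$ in time $n^{s+1-\varepsilon}m^{O(1)}$ (SETH)\\
unbounded $s$ & $\rho$, by any cut & $(1-\varepsilon)\rho$ in polynomial time (P$\ne$NP)\\
two parts, $s=0$ & $m$, by any cut & $(1-\varepsilon)m$ in polynomial time (P$\ne$NP)\\ \hline
\end{tabular}
\caption{Capacity reduction with $n$ residents, $m$ hospitals and shortage $s$.}
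\label{tab:results}
\end{table}

\section{Preliminaries and Problem Definition}\label{sec:prelim}

An HR instance $\Gamma=\langle\R,\Hs,\succ,\mathbf c\rangle$ has a set $\R$ of $n$ residents and a set $\Hs$ of $m$ hospitals. Hospital $j$ has capacity $c_j\in\mathbb Z_+$, and $C=\sum_jc_j$. Every agent strictly ranks the whole opposite side. A \emph{matching} $M$ assigns each resident $i$ to at most one hospital $M(i)$, so that the set $M(j)$ of residents at $j$ has size at most $c_j$.

Resident $i$ \emph{envies} hospital $j$ if she is unassigned or prefers $j$ to $M(i)$. A matching is \emph{envy-free} if, whenever $i$ envies $j$, hospital $j$ prefers every member of $M(j)$ to $i$. It is \emph{stable} if, in addition, every envied hospital is full. Resident-proposing DA computes a stable matching in time $O(nm)$. We need the following standard property of DA, which is proved in the Appendix.

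\begin{lemma}\label{lem:da}
Let each hospital declare an initial segment of its list acceptable. Let $M^*$ be the output of resident-proposing DA when unacceptable proposals are always rejected. Then $M^*$ is envy-free in $\Gamma$, and every resident weakly prefers $M^*$ to every envy-free matching of $\Gamma$ that uses only acceptable pairs.
\end{lemma}

\paragraph{Notation.} Preference lists run from best to worst. A set inside a list stands for its members in an arbitrary order, and a final ``$\ldots$'' stands for all agents not yet listed. We write $[k]=\{1,\ldots,k\}$. An approximation factor below $1$ is read as $1$.

\subsection{Problem Definition}

Let $\mathrm{rank}_i(M)$ be the position of $M(i)$ in the list of $i$, or $m+1$ if $i$ is unassigned. As in~\cite{BCLT}, the objective is not normalized:
\[
\avg(M)=\sum_{i\in\R}\mathrm{rank}_i(M).
\]
For an integer vector $\mathbf 0\le\mathbf t\le\mathbf c$, the instance with capacities $\mathbf c-\mathbf t$ is denoted by $\Gamma_{-\mathbf t}$.

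\begin{problem}[\Red]\label{prob:red}
\pbox{{\sc instance}: An HR instance $\Gamma$ and an integer budget $0\le B\le C$.\\
{\sc task}: Find $\mathbf 0\le\mathbf t\le\mathbf c$ with $\sum_jt_j\ge B$ and a stable matching $M$ of $\Gamma_{-\mathbf t}$ such that $\avg(M)$ is minimum.}
\end{problem}

A matching that is stable for some such $\mathbf t$ is \emph{feasible}. The \emph{shortage} of the instance is
\[
s=\max\{0,\;n-(C-B)\}.
\]
Problem~2 of~\cite{BCLT} is the decision version of the case $s=0$. For $s>0$, Section~2.1 of~\cite{BCLT} prescribes a large artificial hospital that everyone ranks last and that is exempt from cuts. This is the same as our rank $m+1$.

\begin{lemma}\label{lem:reform}
\begin{enumerate}
\item[(i)] A matching is feasible if and only if it is envy-free in $\Gamma$ and leaves at least $s$ residents unassigned.
\item[(ii)] If $\sum_jt_j=B$, every stable matching of $\Gamma_{-\mathbf t}$ leaves exactly $s$ residents unassigned.
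\item[(iii)] For every feasible $M$ there is a feasible matching that leaves exactly $s$ residents unassigned and that every resident weakly prefers to $M$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A feasible matching is envy-free and assigns at most $C-B$ residents. Conversely, let $M$ be envy-free with at least $s$ unassigned residents, and put $t_j=c_j-|M(j)|$. Then $\sum_jt_j\ge C-(n-s)\ge B$. Every hospital is full in $\Gamma_{-\mathbf t}$, so $M$ is stable there.

(ii) Lists are complete, so a stable matching cannot have both an unassigned resident and an empty seat. Its size is therefore $\min\{n,C-B\}=n-s$.

(iii) Let $M$ be stable in $\Gamma_{-\mathbf t}$, and choose $\mathbf 0\le\mathbf t'\le\mathbf t$ with $\sum_jt'_j=B$. Then $M$ is an envy-free matching of $\Gamma_{-\mathbf t'}$. Apply Lemma~\ref{lem:da} to $\Gamma_{-\mathbf t'}$ with all pairs acceptable, and use (ii).
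\end{proof}

By (i), every feasible matching has value at least $(n-s)+s(m+1)=n+sm$. By (ii), removing any $B$ seats and running DA gives value at most $(n-s)m+s(m+1)=nm+s$. An arbitrary cut thus achieves the factor
\[
\rho=\frac{nm+s}{n+sm}.
\]
Note that $\rho\le m$, and that $\rho\le n/s$ when $s\ge1$.

\section{Capacity Reduction with a Fixed Shortage}\label{sec:fixed}

Recall that SETH~\cite{IP} asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\delta)v})$. This section proves the following.

\begin{theorem}\label{thm:fixed}
\begin{enumerate}
\item[(i)] \Red\ can be solved exactly in time $O\big(\binom ns nm\big)$.
\item[(ii)] Assume SETH, and fix $s\ge1$ and $\varepsilon\in(0,1)$. No algorithm running in time $n^{s+1-\varepsilon}m^{O(1)}$ approximates \Red\ within $(1-\varepsilon)\rho$ on instances of shortage $s$. The hard instances have $\rho=(1-o(1))m\to\infty$.
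\end{enumerate}
\end{theorem}

It is tempting to begin any cut with the seats that DA leaves empty. A small example shows that this can be wrong as soon as $s=1$.

\paragraph{Counterexample for removing empty seats first.} Take three residents, four hospitals of capacity $1$, and $B=2$. The lists are
\begin{align*}
i_1&: j_1,j_4,j_2,j_3 & j_1&: i_3,i_1,i_2\\
i_2&: j_2,j_4,j_3,j_1 & j_2&: i_1,i_2,i_3\\
i_3&: j_3,j_4,j_1,j_2 & j_3&: i_2,i_3,i_1 & j_4&: i_2,i_1,i_3.
\end{align*}
Before the cut everybody has her first choice and $j_4$ is empty. Closing $j_4$ and $j_1$ gives the matching $\{(i_1,j_2),(i_2,j_3)\}$, of value $3+3+5=11$. By symmetry, closing $j_4$ together with $j_2$ or $j_3$ also gives $11$. Closing $j_1$ and $j_2$ gives $\{(i_2,j_4),(i_3,j_3)\}$, of value $2+1+5=8$.

\medskip
Our algorithm therefore searches over residents instead of seats.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(i)]
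For $U\subseteq\R$, let each hospital accept exactly the residents that it strictly prefers to all members of $U$, and let $M^U$ be the output of DA. By Lemma~\ref{lem:da}, $M^U$ is envy-free. It leaves $U$ unassigned, so it is feasible when $|U|=s$. The algorithm computes $M^U$ for every $U$ of size $s$, in time $O(nm)$ each. It returns the best of these matchings, with $t_j=c_j-|M^U(j)|$.

Let $M$ be optimal and let $U$ consist of $s$ residents unassigned in $M$. They envy every hospital, so every pair of $M$ is acceptable for this $U$. By Lemma~\ref{lem:da}, $\avg(M^U)\le\avg(M)$.
\end{proof}

\begin{remark}\label{rem:source}\rm
For $s=0$ the algorithm runs DA once and deletes empty seats, of which there are $C-n\ge B$. Nobody is left unassigned, so the output remains optimal if unassigned residents are forbidden. Thus Problem~2 of~\cite{BCLT} is solvable in linear time, and the NP-completeness claimed for it in~\cite[Theorem~4.1]{BCLT} would imply P=NP. The instance built in that proof contains a set $\mathcal X$ of exactly $B$ unit-capacity hospitals that DA leaves empty. Closing them is an optimal cut, which the proof does not consider.
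\end{remark}

All our lower bounds are built in two layers. A small \emph{core} encodes a hard problem in the number of residents who can be left out without displacing one distinguished resident. A large set of \emph{twin} hospitals then turns the displacement of that resident into a loss for almost everybody. The first core encodes the following problem.

\begin{fact}[Williams~\cite{Williams}; see also~\cite{VW}]\label{fact:ov}
Call vectors $a_0,\ldots,a_s\in\{0,1\}^d$ \emph{orthogonal} if no coordinate equals $1$ in all of them. Assume SETH, and fix $s\ge1$ and $\delta>0$. No algorithm running in time $N^{s+1-\delta}d^{O(1)}$ decides, given sets $A_0,\ldots,A_s\subseteq\{0,1\}^d$ of size $N$, whether $A_0\times\cdots\times A_s$ contains an orthogonal tuple.
\end{fact}

\subsection{Design of the Instance}\label{sec:design}

\paragraph{Cores.} A \emph{core} is an HR instance $\Gamma_0$ in which all residents can have their first choice simultaneously, together with a distinguished resident $z$. Her first choice is denoted by $j^*$. The core has $n_0$ residents, $m_0$ hospitals and total capacity $C_0\ge n_0$. A matching of $\Gamma_0$ is \emph{quiet} if it is envy-free and assigns $z$ to $j^*$. Let $\sigma$ be the largest number of unassigned residents in a quiet matching.

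\paragraph{Twins.} Take a core, an integer $\kappa\ge1$, and even integers $L\ge2$ and $0\le f\le L$. We extend the core to an instance $\hat\Gamma$. For each $\ell\in[L]$, add a hospital $g_\ell$ of capacity $\kappa$ and a group $G_\ell$ of $\kappa$ residents. Put $\Hs^+=\{g_1,\ldots,g_L\}$. Pair the indices as $\{1,2\},\{3,4\},\ldots$, and let $\ell'$ be the partner of $\ell$. The members of $G_\ell$ are \emph{free} if $\ell\le f$ and \emph{guarded} otherwise. The lists in $\hat\Gamma$ are
\begin{align*}
i\in G_\ell&:\ g_\ell,\ \Hs^+\setminus\{g_\ell,g_{\ell'}\},\ g_{\ell'},\ j^*,\ \ldots\\
z&:\ j^*,\ \Hs^+,\ \ldots\\
\text{any other core resident}&:\ \text{her core list},\ \Hs^+\\
g_\ell&:\ G_{\ell'},\ z,\ G_\ell,\ \ldots\\
j^*&:\ \text{the guarded residents},\ \text{its core list},\ \ldots\\
\text{any other core hospital}&:\ \text{its core list},\ \ldots
\end{align*}
So $\hat\Gamma$ has $n=n_0+\kappa L$ residents, $m=m_0+L$ hospitals and total capacity $C=C_0+\kappa L$.

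\paragraph{Budget and target values.} Given an integer $1\le s_0\le n_0$, we set $s=s_0+f\kappa$ and $B=C-n+s$, so that the shortage is $s$. The two target values are
\[
K^-=n+sm+n_0m_0,\qquad K^+=\kappa L^2=(n-n_0)(m-m_0).
\]
Since $s\le n$, along any sequence of such instances
\begin{equation}\label{eq:gap}
n_0=o(n),\quad m_0=o(m),\quad n_0m_0=o(n+sm)
\qquad\Longrightarrow\qquad K^+/K^-=(1-o(1))\,\rho .
\end{equation}

\paragraph{The vector core.} Let $A_0,\ldots,A_s$ be as in Fact~\ref{fact:ov}. The hospitals are $j^*$, two hospitals $u_p,\bar u_p$ for each $p\in[s]$, and the \emph{switches} $o_k$ and $w_{p,k,b}$ for $p\in[s]$, $k\in[d]$ and $b\in\{0,1\}$. Hospital $j^*$ has capacity $N$, and every other hospital has capacity $n_0$. Each resident $i\ne z$ comes with a set $W(i)$ of switches. These residents are of three kinds.
\begin{itemize}
\item For $p\in[s]$ and $a\in A_p$ there is a \emph{selector} $x_{p,a}$ of class $p$, with
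\[W(x_{p,a})=\{w_{p,k,a[k]}:k\in[d]\}\cup\{o_k:a[k]=0\}.\]
\item For $p\in[s]$ and $k\in[d]$ there are $N$ \emph{conflict testers} $\tau$, each with $W(\tau)=\{w_{p,k,0},w_{p,k,1}\}$.
\item For $a\in A_0$ and each $k$ with $a[k]=1$ there is a \emph{product tester} $\tau_{a,k}$, with
\[W(\tau_{a,k})=\{w_{p,k,1}:p\in[s]\}\cup\{o_{k'}:k'<k,\ a[k']=1\}.\]
\end{itemize}
The lists, for a tester $\tau$ of either kind and a switch $w$, are
\begin{align*}
x_{p,a}&: u_p,\bar u_p,\ldots & u_p&: \text{the selectors of class $p$ in a fixed order},\ldots\\
\tau&: W(\tau),j^*,\ldots & \bar u_p&: \text{the selectors of class $p$ in the reverse order},\ldots\\
z&: j^*,\ldots & w&: \{\text{selectors }x: w\in W(x)\},\ \text{all testers},\ldots\\
&& j^*&: \text{all testers},\ z,\ldots
\end{align*}
For fixed $s$ we have $sN\le n_0=O(Nd)$ and $m_0=O(d)$.

\subsection{Useful Lemmata}

The first two lemmata hold for every core.

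\begin{lemma}\label{lem:collapse}
If $M$ is an envy-free matching of $\hat\Gamma$ that does not assign $z$ to $j^*$, then $\avg(M)\ge K^+$.
\end{lemma}
\begin{proof}
We first claim that
\begin{equation}\label{eq:occupants}
M(g_\ell)\subseteq G_\ell\cup G_{\ell'}\cup\{z\}\qquad\text{for every }\ell\in[L].
\end{equation}
If $g_\ell$ held any other resident, one of the $\kappa$ members of $G_\ell$ would not be at $g_\ell$. She would envy $g_\ell$, and $g_\ell$ prefers her to that resident, a contradiction.

Next, suppose that $z$ is at some $g_\ell$. Then no member of $G_{\ell'}$ envies $g_\ell$. So they are all assigned within $\Hs^+$, and by~\eqref{eq:occupants} they are at $g_\ell$ or $g_{\ell'}$. As $z$ occupies a seat of $g_\ell$, at least one of them is at $g_{\ell'}$. It follows that no member of $G_\ell$ envies $g_{\ell'}$, and so these residents are also at $g_\ell$ or $g_{\ell'}$. This puts $2\kappa+1$ residents in $2\kappa$ seats, which is impossible.

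Hence $z$ is neither at $j^*$ nor in $\Hs^+$, and she envies every $g_\ell$. Therefore no member of $G_\ell$ is at $g_\ell$. By~\eqref{eq:occupants}, none is at one of her next $L-2$ choices either. Each of the $\kappa L$ added residents thus has rank at least $L$.
\end{proof}

\begin{lemma}\label{lem:gap}
\begin{enumerate}
\item[(i)] If $\sigma\ge s_0$, then $(\hat\Gamma,B)$ has a feasible matching of value at most $K^-$.
\item[(ii)] Every envy-free matching of $\hat\Gamma$ with more than $\sigma+f\kappa$ unassigned residents has value at least $K^+$. In particular, if $\sigma<s_0$, every feasible matching has value at least $K^+$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A quiet matching with at least $s_0$ unassigned residents is feasible in $\Gamma_0$ for the budget $C_0-n_0+s_0$. By Lemma~\ref{lem:reform}(iii) there is a quiet matching with exactly $s_0$ unassigned residents. Extend it by giving every guarded resident her first choice and leaving the free residents unassigned.

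The result is envy-free. The guarded residents and $z$ envy nothing. A nonempty $g_\ell$ has $\ell,\ell'>f$, so only guarded residents and $z$ precede any of its occupants. A core hospital holds only core residents and prefers them to all free residents. Envy of core residents for core hospitals is the same as in the core.

Exactly $s$ residents are unassigned, so the matching is feasible. Each of them has rank $m+1$, each guarded resident has rank $1$, and each assigned core resident has rank at most $m_0$. The total is at most $K^-$.

(ii) Let $M$ be envy-free. By Lemma~\ref{lem:collapse}, it suffices to show that at most $\sigma+f\kappa$ residents are unassigned when $M(z)=j^*$. In that case no guarded resident envies $j^*$, so all guarded residents are assigned. Let $M_0$ consist of the pairs of $M$ that join a core resident to a core hospital. Core residents other than $z$ list all core hospitals first, so each of them envies the same core hospitals in $M_0$ as in $M$. Thus $M_0$ is quiet, and at most $\sigma$ core residents are unassigned in $M$. The only other residents are the $f\kappa$ free ones.
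\end{proof}

\begin{lemma}\label{lem:vector}
The vector core has $\sigma\ge s$ if and only if $A_0\times\cdots\times A_s$ contains an orthogonal tuple.
\end{lemma}
\begin{proof}
Given a set $U$ of selectors, call a switch \emph{closed} if it lies in $W(x)$ for some $x\in U$, and \emph{open} otherwise. A tester $\tau$ \emph{fires} if every switch in $W(\tau)$ is closed.

Suppose that $U=\{x_{1,a_1},\ldots,x_{s,a_s}\}$ has one selector from each class. Then no conflict tester fires. A product tester $\tau_{a_0,k}$ fires exactly when $k$ is the first coordinate at which $a_0,a_1,\ldots,a_s$ all equal $1$. For such $U$, therefore,
\begin{equation}\label{eq:count}
\text{number of firing testers}=\big|\{a_0\in A_0: a_0,a_1,\ldots,a_s\text{ are not orthogonal}\}\big|.
\end{equation}

Assume that a quiet matching leaves a set $U$ of at least $s$ residents unassigned. Since $z$ is at $j^*$, no tester envies $j^*$. Every tester $\tau$ is thus assigned within $W(\tau)\cup\{j^*\}$, and $U$ consists of selectors. A closed switch is envied by a selector whom it prefers to all testers, so it holds no tester. Every firing tester is therefore at $j^*$ together with $z$, and at most $N-1$ testers fire. Two members of $U$ from the same class would differ in a coordinate and make $N$ conflict testers fire. So $U$ has exactly one selector from each class, and~\eqref{eq:count} gives an orthogonal tuple.

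Conversely, let $a_0,\ldots,a_s$ be orthogonal, and leave $U=\{x_{1,a_1},\ldots,x_{s,a_s}\}$ unassigned. In class $p$, send the selectors that precede $x_{p,a_p}$ in the fixed order to $u_p$, and those that follow her to $\bar u_p$. Send each tester that does not fire to her favourite open switch. Send $z$ and the firing testers to $j^*$, where they fit by~\eqref{eq:count}.

We check that this matching is envy-free. Each of $u_p$ and $\bar u_p$ holds an initial segment of its own list. Closed switches are empty. Testers envy only closed switches, which settles the condition at $j^*$. At an open switch $w$ it remains to consider the selectors $x$ with $w\in W(x)$. They are not in $U$, so they have one of their first two choices and do not envy $w$. The matching is therefore quiet, and $\sigma\ge s$.
\end{proof}

\subsection{The Exponent $s+1$ is Optimal under SETH}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(ii)]
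Extend the vector core with
\[
s_0=s,\qquad f=0,\qquad \kappa=n_0,\qquad L=2m_0\lceil\log_2N\rceil .
\]
Then $n=O(Nd^2\log N)$ and $m=O(d\log N)$, and the instance can be written down in time $N(d\log N)^{O(1)}$. As $N\to\infty$, the three conditions in~\eqref{eq:gap} hold uniformly in $d$. Also $sm/n\le 2s/n_0\to0$, so $\rho=(1-o(1))m\to\infty$.

For large $N$ we thus have $(1-\varepsilon)\rho K^-<K^+$. By Lemmata~\ref{lem:gap} and~\ref{lem:vector}, a $(1-\varepsilon)\rho$-approximate solution has value below $K^+$ if and only if an orthogonal tuple exists. An algorithm as in the statement would decide this in time $N^{s+1-\varepsilon}(d\log N)^{O(1)}$, contradicting Fact~\ref{fact:ov} with $\delta=\varepsilon/2$.
\end{proof}

\section{Capacity Reduction with an Unbounded Shortage}\label{sec:unbounded}

The instances of Section~\ref{sec:fixed} have large hospitals and many empty seats. Neither is needed once the shortage may grow. Call an instance \emph{balanced} if $C=n$, in which case $s=B$. With unit capacities, the task is then to close $B$ hospitals in an $n\times n$ stable marriage instance.

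\begin{theorem}\label{thm:np}
Fix $\varepsilon\in(0,1)$ and rationals $\alpha,\beta,\gamma\in(0,1)$. Unless \emph{P=NP}, no polynomial-time algorithm approximates \Red\ within $(1-\varepsilon)\rho$. This holds for balanced instances in each of the following regimes:
\begin{enumerate}
\item[(a)] unit capacities and $B=\lfloor\alpha n\rfloor$, where $\rho=(1+o(1))/\alpha$;
\item[(b)] unit capacities and $B=\Theta(n^\beta)$, where $\rho=(1+o(1))\,n/B$;
\item[(c)] $m=\Theta(n^\gamma)$ and $Bm=o(n)$, where $\rho=(1+o(1))\,m$.
\end{enumerate}
In (b) and (c) it holds even if the algorithm is only required to remove $\lceil B^\varepsilon\rceil$ seats, while its value is compared with the optimum for budget $B$.
\end{theorem}

The reduction starts from the following result.

\begin{fact}[H\aa stad~\cite{Hastad}, Zuckerman~\cite{Zuckerman}]\label{fact:is}
For every $\delta\in(0,1/2)$ it is NP-hard to distinguish $N$-vertex graphs with independence number at least $N^{1-\delta}$ from those with independence number at most $N^\delta$.
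\end{fact}

\paragraph{The graph core.} Let $(V,E)$ be a graph with $N$ vertices and independence number $\nu$, and fix an integer $k\ge4$. The residents are $z$, a resident $x_T$ for each tuple $T\in V^k$, and three residents $y_{u,e},y_{v,e},r_e$ for each edge $e=\{u,v\}$. Every resident $i$ has her own hospital $h(i)$ of capacity $1$, and $j^*=h(z)$. The lists are
\begin{align*}
x_T&: h(x_T),\ldots & h(x_T)&: x_T,\ldots\\
y_{v,e}&: h(y_{v,e}),h(r_e),j^*,\ldots & h(y_{v,e})&: \{x_T: v\text{ occurs in }T\},\ y_{v,e},\ldots\\
r_e&: h(r_e),\ldots & h(r_e)&: \{y_{v,e}:v\in e\},\ r_e,\ldots\\
z&: j^*,\ldots & j^*&: \text{all $y$-residents},\ z,\ldots
\end{align*}
Here $n_0=m_0=C_0=\Theta(N^k)$, so every extension of this core by twins is balanced.

\begin{lemma}\label{lem:graph}
The graph core satisfies $\nu^k\le\sigma\le\nu^k+|E|$.
\end{lemma}
\begin{proof}
Let $S$ be an independent set of size $\nu$. Leave $x_T$ unassigned for all $T\in S^k$. For $v\in S$ and $e\ni v$, assign $y_{v,e}$ to $h(r_e)$ and leave $r_e$ unassigned. Give everybody else her first choice. Capacities are respected because $S$ is independent.

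An occupied $h(x_T)$ holds its first choice. If $h(y_{v,e})$ is occupied, then $v\notin S$, so every resident who precedes $y_{v,e}$ there has her first choice. At $h(r_e)$ and at $j^*$, only $y$-residents precede the occupant, and a $y$-resident envies at most her own hospital. The matching is therefore quiet, and $\sigma\ge\nu^k$.

Now take any quiet matching. The only seat of $j^*$ belongs to $z$, and no $y$-resident envies $j^*$. Hence every $y$-resident has one of her first two choices. Let $S$ be the set of vertices that occur in some $T$ with $x_T$ unassigned. For $v\in S$ and $e\ni v$, hospital $h(y_{v,e})$ is envied by a resident whom it prefers to $y_{v,e}$. So $y_{v,e}$ is at $h(r_e)$. As that hospital has one seat, $S$ is independent. The unassigned residents are among the $x_T$ with $T\in S^k$ and the $r_e$, so there are at most $\nu^k+|E|$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
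Apply Fact~\ref{fact:is} with $\delta=1/k$. By Lemma~\ref{lem:graph} it is NP-hard to distinguish
\[
\text{YES: }\ \sigma\ge N^{k-1}\qquad\text{from}\qquad\text{NO: }\ \sigma\le N+|E|\le N^2 .
\]
We may assume that $N$ is large. In each regime we choose polynomially bounded parameters such that $N^2<s_0\le N^{k-1}$ and the conditions in~\eqref{eq:gap} hold.

\emph{Regime (a).} Take $k=4$, $\kappa=1$ and $L=2n_0^2$, so that $n=m=n_0+L$. Let $s_0\in\{N^3-1,N^3\}$ have the parity of $\lfloor\alpha n\rfloor$, and put $f=\lfloor\alpha n\rfloor-s_0$. Then $f$ is even, $0\le f\le L$ for large $N$, and $B=s=\lfloor\alpha n\rfloor$. We have $n_0=m_0=o(L)$ and $n_0m_0\le m=o(sm)$.

\emph{Regime (b).} Take $k$ so large that $\varepsilon(k-1)\ge3$ and $(k-1)/\beta>k+1$. Put $\kappa=1$, $f=0$, $s_0=B=N^{k-1}$ and $L=2\lceil B^{1/\beta}\rceil$. Then $N^{k+1}=o(L)$. Hence $n_0=m_0=o(L)$, $B=\Theta(n^\beta)$ and $n_0m_0=O(N^{2k})=o(sm)$.

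\emph{Regime (c).} Take $k$, $f$ and $s_0$ as in (b). Write $\gamma=p/q$ with integers $0<p<q$, and put $L=2N^{p(k+1)}$ and $\kappa=N^{(q-p)(k+1)}$. Both are at least $N^{k+1}$. Hence $m_0=o(L)$, $n_0m_0=o(\kappa L)$, $m=\Theta(n^\gamma)$ and $Bm=o(\kappa L)$.

The stated values of $\rho$ follow from its definition. By Lemma~\ref{lem:gap}, the optimum is at most $K^-$ in the YES case and at least $K^+$ in the NO case. By~\eqref{eq:gap}, $K^+/K^->\max\{1,(1-\varepsilon)\rho\}$ for large $N$. So a $(1-\varepsilon)\rho$-approximation would separate the two cases.

Finally, suppose that in (b) or (c) the algorithm returns a matching that is stable after the removal of at least $\lceil B^\varepsilon\rceil\ge N^3$ seats. This matching is envy-free. Since the instance is balanced, it leaves at least $N^3$ residents unassigned. In the NO case $N^3>\sigma+f\kappa$, so its value is still at least $K^+$ by Lemma~\ref{lem:gap}(ii). In the YES case its value is at most $(1-\varepsilon)\rho K^-<K^+$ by assumption. Such an algorithm separates the two cases as well.
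\end{proof}

We can now express the approximability in terms of $n$ alone, as is done in~\cite{BCLT}.

\begin{corollary}\label{cor:n}
For every $\delta>0$, \Red\ has a polynomial-time $\delta n$-approximation. It has no polynomial-time $n^{1-\varepsilon}$-approximation for any $\varepsilon>0$ unless \emph{P=NP}, even on balanced instances with unit capacities. Under SETH it has no polynomial-time $o(n)$-approximation.
\end{corollary}
\begin{proof}
If $s\le1/\delta$, use Theorem~\ref{thm:fixed}(i). Otherwise an arbitrary cut achieves $\rho\le n/s<\delta n$. The second claim is Theorem~\ref{thm:np}(b) with $\beta<\varepsilon$.

For the third, suppose that an $o(n)$-approximation runs in time $O((n+m)^a)$ on instances with capacities at most $n$, where $a\ge2$ is an integer. Take the vector core with $s=a$, and extend it with $s_0=s$, $f=0$, $\kappa=1$ and $L=2n_0m_0\lceil\log_2N\rceil$. The conditions in~\eqref{eq:gap} hold and $m=(1+o(1))n$, so $K^+/K^-=(1+o(1))\,n/(s+1)$. For large $N$ the algorithm thus decides whether an orthogonal tuple exists. It takes time $N^s(d\log N)^{O(1)}$, contradicting Fact~\ref{fact:ov}.
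\end{proof}

\section{Extensions}\label{sec:ext}

Cuts may also be apportioned among regions. This leads to the following variant from~\cite[Section~5.2]{BCLT}, which we consider without any shortage.

\begin{problem}[\RedSub]
\pbox{{\sc instance}: An HR instance $\Gamma$, a partition $\Hs_1,\ldots,\Hs_q$ of $\Hs$, and integer budgets $0\le B_k\le\sum_{j\in\Hs_k}c_j$ with $C-\sum_kB_k\ge n$.\\
{\sc task}: Find $\mathbf 0\le\mathbf t\le\mathbf c$ with $\sum_{j\in\Hs_k}t_j\ge B_k$ for all $k\in[q]$ and a stable matching $M$ of $\Gamma_{-\mathbf t}$ such that $\avg(M)$ is minimum.}
\end{problem}

Any cut that meets the budgets exactly leaves everybody assigned, and is therefore an $m$-approximation. If DA leaves at least $B_k$ seats of $\Hs_k$ empty for every $k$, then deleting empty seats is optimal by Lemma~\ref{lem:da}. This always happens when $q=1$. With two parts, a budget that is one seat larger already gives the worst possible behaviour.

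\begin{theorem}\label{thm:two}
For every $\varepsilon\in(0,1)$, \RedSub\ has no polynomial-time $(1-\varepsilon)m$-approximation unless \emph{P=NP}. This holds even if $m=(1+o(1))n$, $q=2$, $B_2=0$, and $B_1$ exceeds by exactly one the number of seats of $\Hs_1$ that DA leaves empty in $\Gamma$.
\end{theorem}
\begin{proof}
We reduce from the problem of deciding whether an $N$-vertex graph $(V,E)$ has an independent set of size $r$, where $2\le r\le N$.

\emph{The core.} Its residents are $z$, a resident $x_v$ for each $v\in V$, a resident $y_{v,e}$ for each $e\in E$ and $v\in e$, and a set $Q$ of $r-1$ further residents. The hospitals $j^*$, $h(x_v)$, $h(y_{v,e})$ and $b_e$ (for $e\in E$) have capacity $1$. Three more hospitals $j_1,j_2,j_3$ have capacities $r-1$, $r$ and $r-1$. The lists are
\begin{align*}
x_v&: h(x_v),\{h(y_{v,e}):e\ni v\},j_1,j_2,\ldots & h(y_{v,e})&: x_v,y_{v,e},\ldots\\
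y_{v,e}&: h(y_{v,e}),b_e,j^*,\ldots & j_1&: \text{all $x$-residents},\ldots\\
i\in Q&: j_1,j_3,j^*,\ldots & j^*&: \text{all $y$-residents},\ Q,\ z,\ldots\\
z&: j^*,\ldots
\end{align*}
The other hospitals have arbitrary lists. Extend this core by twins with $\kappa=1$, $f=0$ and $L=2Nn_0m_0$.

\emph{The budgets.} Let $\Hs_2=\{j_1,j_2\}$, and let $\Hs_1$ contain all other hospitals. Before the cut, DA gives everybody her first choice. It fills $n-(r-1)$ seats of $\Hs_1$ and leaves $|E|+r-1$ of them empty. Put $B_1=|E|+r$ and $B_2=0$. Then $n-r$ seats remain in $\Hs_1$, and $n+r-1\ge n$ remain in total. As in Lemma~\ref{lem:reform}(i), a matching is feasible if and only if it is envy-free and at least $r$ residents are not assigned within $\Hs_1$.

\emph{An independent set gives a low value.} Let $S$ be an independent set of size $r$. For $v\in S$, move $x_v$ to $j_2$ and each $y_{v,e}$ to $b_e$. Move $Q$ to $j_3$, and leave everybody else at her first choice. Every envied hospital is empty, so the matching is envy-free. It is feasible, and its value is at most $n+n_0m_0$.

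\emph{A low value gives an independent set.} Let $M$ be feasible with value below $L^2$. By Lemma~\ref{lem:collapse}, $z$ occupies the only seat of $j^*$. So the $y$-residents, the members of $Q$ and the guarded residents are all at hospitals that they prefer to $j^*$. In particular, only $x$-residents can be unassigned or at $j_2$.

At least $r$ residents are outside $\Hs_1$, and $j_1$ has only $r-1$ seats. Hence some $x$-resident is unassigned or at $j_2$. She envies $j_1$, so $j_1$ holds only $x$-residents. Thus the set $S$ of vertices $v$ for which $x_v$ is not assigned within $\Hs_1$ has size at least $r$. For $v\in S$ and $e\ni v$, resident $x_v$ envies $h(y_{v,e})$, which forces $y_{v,e}$ to be at $b_e$. Since $b_e$ has one seat, $S$ is independent.

As $N\to\infty$, both $n$ and $m$ are $(1+o(1))L$. The gap is therefore $L^2/(n+n_0m_0)=(1-o(1))m$.
\end{proof}

\section{Conclusions}\label{sec:concl}

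We asked when an algorithm can guarantee more than an arbitrary cut. For strict and complete preferences and a single budget, the shortage decides. If every resident keeps a seat, one run of DA finds the best cut. Each resident who must be left out raises the exponent of $n$ by one, and under SETH this cost cannot be avoided by settling for a constant-factor improvement on the trivial guarantee. When the shortage is unbounded, or when two regions have separate budgets, such an improvement is NP-hard.

Two questions remain. First, we fix the exponent of $n$ but do not know whether the factor $m$ in the running time $O(n^{s+1}m)$ is needed when $m$ is close to $n$. Second, our instances with a fixed shortage have many empty seats. It would be interesting to find the optimal running time for balanced one-to-one markets with a fixed budget.

\begin{thebibliography}{99}\small

\bibitem{AKI} K.~Abe, J.~Komiyama and A.~Iwasaki. Anytime capacity expansion in medical residency match by Monte Carlo tree search. arXiv:2202.06570, 2022.

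\bibitem{BLNR} H.~Balasundaram, G.~Limaye, M.~Nasre and A.~Raja. Generalized capacity planning for the hospital-residents problem. arXiv:2503.23328, 2025.

\bibitem{BCLRT} F.~Bobbio, M.~Carvalho, A.~Lodi, I.~Rios and A.~Torrico. Capacity planning in stable matching. \emph{Operations Research}, doi:10.1287/opre.2023.0386.

\bibitem{BCLT} F.~Bobbio, M.~Carvalho, A.~Lodi and A.~Torrico. Capacity variation in the many-to-one stable matching. arXiv:2205.01302, May 2022.

\bibitem{CC} J.~Chen and G.~Cs\'aji. Optimal capacity modification for many-to-one matching problems. arXiv:2302.01815, 2023.

\bibitem{GS} D.~Gale and L.~S.~Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69, 1962.

\bibitem{GSo} D.~Gale and M.~Sotomayor. Some remarks on the stable matching problem. \emph{Discrete Applied Mathematics} 11, 1985.

\bibitem{GNSV} S.~Gokhale, S.~Narang, S.~Singla and R.~Vaish. Capacity modification in the stable matching problem. arXiv:2402.04645, 2024.

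\bibitem{Hastad} J.~H\aa stad. Clique is hard to approximate within $n^{1-\varepsilon}$. \emph{Acta Mathematica} 182, 1999.

\bibitem{IP} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences} 62, 2001.

\bibitem{Kesten} O.~Kesten. School choice with consent. \emph{Quarterly Journal of Economics} 125, 2010.

\bibitem{KMPS} M.~K\"unnemann, D.~Moeller, R.~Paturi and S.~Schneider. Subquadratic algorithms for succinct stable matching. \emph{Algorithmica} 81, 2019.

\bibitem{MIIMM} D.~F.~Manlove, R.~W.~Irving, K.~Iwama, S.~Miyazaki and Y.~Morita. Hard variants of stable marriage. \emph{Theoretical Computer Science} 276, 2002.

\bibitem{Romm} A.~Romm. Implications of capacity reduction and entry in many-to-one stable matching. \emph{Social Choice and Welfare} 43, 2014.

\bibitem{VW} V.~Vassilevska Williams. On some fine-grained questions in algorithms and complexity. \emph{Proceedings of the International Congress of Mathematicians}, 2018.

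\bibitem{Williams} R.~Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoretical Computer Science} 348, 2005.

\bibitem{WR} Q.~Wu and A.~E.~Roth. The lattice of envy-free matchings. \emph{Games and Economic Behavior} 109, 2018.

\bibitem{Zuckerman} D.~Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory of Computing} 3, 2007.

\end{thebibliography}

\appendix
\section{Missing Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:da}]
This is the classical argument of~\cite{GS}. Residents propose one at a time in order of preference. Hospital $j$ holds its best $c_j$ acceptable proposers, or all of them if there are fewer, and rejects the others.

Suppose that $i$ envies $j$ in $M^*$. Then $j$ rejected $i$. Either $i$ is unacceptable to $j$, or from that moment on $j$ held $c_j$ residents whom it prefers to $i$. In both cases $j$ prefers every member of $M^*(j)$ to $i$. So $M^*$ is envy-free.

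Let $M$ be an envy-free matching that uses only acceptable pairs. It suffices to show that no resident $i$ is ever rejected by $M(i)$. Consider the first such rejection, and put $j=M(i)$. The pair is acceptable, so $j$ then holds $c_j$ residents whom it prefers to $i$. Since $i\in M(j)$ and $|M(j)|\le c_j$, one of them, say $i'$, is not in $M(j)$. She has proposed to $j$, and either she is unassigned in $M$ or $M(i')$ has not yet rejected her. Hence $i'$ envies $j$ in $M$. But $j$ prefers $i'$ to $i\in M(j)$, which contradicts the envy-freeness of $M$.
\end{proof}

\end{document}
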